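# An Instance-Optimal Two-Sided Auction Algorithm for Minimum Cost Flow with Positive Arc Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of a network must be examined to solve a feasible linear minimum cost flow problem with positive arc costs, when the network is accessed through the lists of outgoing and incoming arcs of its nodes. On each instance, the fewest list entries that any correct deterministic algorithm reads is the size $K$ of the sparsest optimal price vector, with nodes weighted by their degrees. We give one algorithm that reads at most $2K$ entries on every instance. For integer data it is a two-sided auction/sequential shortest path method, in which nodes share the reading in proportion to their surpluses and deficits. The factor 2 is best possible for deterministic algorithms, and bounded-error randomized algorithms need $\Omega(K)$ reads even with random access to the lists. For integer data bounded by $B$, we also give an interior point variant with running time $O(K^{1+\gamma}+B^\gamma)$ for every fixed $\gamma>0$, whatever the size of the network. To our knowledge, the only flow problem with earlier guarantees of this kind is the shortest path problem.

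## 1. INTRODUCTION

We are given a directed graph with $N$ nodes and $A$ arcs, possibly including parallel arcs and loops. Arc $(i,j)$ has a cost $a_{ij}$ and a finite capacity $c_{ij}\ge0$, and node $i$ has a supply $s_i$. A *flow vector* is a vector $x$ with $0\le x_{ij}\le c_{ij}$ for all arcs. It gives node $i$ the *surplus*

$$g_i(x)=s_i+\sum_{(j,i)}x_{ji}-\sum_{(i,j)}x_{ij}.$$

We write $g_i^+$ and $g_i^-$ for the positive and negative parts of $g_i$, and $\|g\|=\sum_i|g_i|$. The problem is

$$\text{minimize } a'x \text{ over all flow vectors } x \text{ with } g(x)=0. \tag{LNF}$$

We assume throughout that **the problem is feasible and all arc costs are positive**. The data are real unless we say otherwise.

Bertsekas [Ber95] solves (LNF) by augmentations along paths that are built with auction iterations. In his experiments a two-sided code, which raises prices starting from surplus nodes and lowers them starting from deficit nodes, was unexpectedly effective on some difficult problems. No analysis of that version was given. We ask how much can be gained by working from both sides, and how the effort should be divided. We answer by comparing a two-sided method with every other algorithm, on each instance separately.

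Each node $i$ has an *out-list* of its $d_i^+$ outgoing arcs and an *in-list* of its $d_i^-$ incoming arcs. Initially the *known* nodes are those with nonzero supply, and their supplies are given. A *read* returns the next entry of one list of a known node, and says whether this entry is the last. An entry consists of the name, end nodes, cost, and capacity of an arc. That arc and its end nodes then become known. Empty lists are recognized at no charge. An algorithm is *correct* if it solves every feasible problem with positive costs.

A flow vector $x$ and a price vector $p$ satisfy *complementary slackness* (CS) if

$$x_{ij}<c_{ij}\ \Rightarrow\ p_i\le a_{ij}+p_j,\qquad x_{ij}>0\ \Rightarrow\ p_i\ge a_{ij}+p_j .$$

The vector $p$ is *optimal* if it satisfies CS with some feasible $x$. Define

$$K=\min_{p\text{ optimal}}\Big\{\sum_{\{i\mid p_i>0\}}d_i^+ +\sum_{\{i\mid p_i<0\}}d_i^-\Big\}. \tag{1}$$

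We have $K\le A$, and $K$ can stay bounded as the network grows. Our results are the following.

(a) A deterministic algorithm solves every problem with at most $2K$ reads. For integer data it can be carried out with forward and reverse auction iterations.

(b) On every problem, each correct deterministic algorithm makes at least $K$ reads, and some correct algorithm makes exactly $K$. The factor 2 in (a) cannot be lowered by a deterministic algorithm. A bound $\Omega(K)$ also holds for bounded-error randomized algorithms that know all degrees and have random access to all lists.

(c) If the data are integers of magnitude at most a given $B$, the problem can be solved deterministically in $O(K^{1+\gamma}+B^\gamma)$ time, for every fixed $\gamma>0$.

The closest earlier work concerns shortest paths with one origin and one destination. Eckerle et al. [ECS17] identified pairs of nodes of which a bidirectional search must expand at least one. Chen et al. [CHZ17] gave a search that comes within a factor 2 of a minimum vertex cover of these pairs. Haeupler et al. [HHR25] proved that bidirectional Dijkstra search is instance-optimal for multigraphs with positive lengths. Our lower bounds adapt the covering idea of the first two papers and the arc exchange of the third.

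With many sources and sinks, a new difficulty is that we do not know which searches are heading toward one another. Capacities and rerouting also change this pairing as the computation proceeds. We show that the pairing is not needed: the surpluses alone suffice to run a covering argument in the style of Bar-Yehuda and Even [BaE81].

For polynomially bounded integer data, (LNF) can be solved in $A^{1+o(1)}$ time [CKL22], [BCK23], and a recent preprint gives near-linear expected time [NLT26]. Result (c) replaces $A$ by $K$ in the almost-linear bound. It uses degree-proportional sinks, as in local flow methods [OrZ14], and the incremental interior point approach of [BLS23], [CKL24]. Positive costs are essential to our proofs, so we make no claim about max-flow.

We prove (a) in Section 2, (b) in Section 3, and (c) in Section 4. There we also explain how the $\epsilon$-perturbed arc lengths of [Ber95] bring reoptimization problems with arbitrary integer costs into our setting.

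## 2. THE ALGORITHM

A simple path or cycle is *residual* for $x$ if $x_{ij}<c_{ij}$ on its forward arcs and $x_{ij}>0$ on its backward arcs. Its *cost* is the sum of its forward arc costs minus the sum of its backward arc costs. Under CS, a residual path from $i$ to $j$ costs at least $p_i-p_j$.

We use the conformal decomposition theorem (see [Roc84], [Ber91]). For flow vectors $x$ and $y$, the difference $y-x$ is a sum of flows along cycles and paths that are residual for $x$, and whose reversals are residual for $y$. The paths starting at $i$ carry a total of $(g_i(x)-g_i(y))^+$, and those ending at $i$ carry $(g_i(x)-g_i(y))^-$. Adding any portions of these paths and cycles to $x$ gives a flow vector.

A list is *closed* if all its entries have been read, and *open* otherwise. If arc $(i,j)$ is unknown, both the out-list of $i$ and the in-list of $j$ are open. A *partial flow* is a flow vector that vanishes on unknown arcs and satisfies

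$$g_i\le0\ \text{ if the out-list of } i \text{ is closed},\qquad g_i\ge0\ \text{ if the in-list of } i \text{ is closed}. \tag{2}$$

A partial flow is *settled* if it has minimum cost among partial flows and, subject to this, minimum $\|g\|$. This property depends only on the data that have been read.

Setting a feasible flow to zero on the unknown arcs gives a partial flow of no greater cost. Hence a settled flow always exists, and a settled flow that is feasible is optimal.

Given an optimal $p$, call a list *required* if it is counted in (1): it is the out-list of a node with $p_i>0$, or the in-list of a node with $p_i<0$. The next proposition shows that at least half of the imbalance of a settled flow lies at required lists.

**Proposition 1:** Let $x$ be a flow vector such that every residual path from a node with positive surplus to a node with negative surplus has positive cost. Then for every optimal price vector $p$,

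$$\sum_{\{i\mid p_i>0\}}g_i^+(x)+\sum_{\{i\mid p_i<0\}}g_i^-(x)\ \ge\ \tfrac12\|g(x)\|. \tag{3}$$

Every settled flow satisfies the hypothesis.

**Proof:** Let $x^*$ be feasible and satisfy CS with $p$, and decompose $x^*-x$. The paths carry a total of $\frac12\|g(x)\|$. Each goes from a node $u$ with positive surplus to a node $v$ with negative surplus, and so has a cost $w>0$. Its reversal is residual for $x^*$, which gives $p_v-p_u\le-w<0$. Therefore $p_u>0$ or $p_v<0$, and the flow of the path is counted at least once on the left of (3).

Now let $x$ be settled, and let $P$ be a residual path from such a node $u$ to such a node $v$. Push a small amount along the known arcs of $P$ only. Relative to a push along all of $P$, which preserves (2), this adds surplus at tails of unknown arcs and removes surplus at their heads. The result is thus a partial flow, so the known arcs of $P$ have nonnegative total cost. Any unknown arc of $P$ is a forward arc, and makes the cost of $P$ positive. If there is no unknown arc, the push decreases $\|g\|$, so again the cost must be positive. **Q.E.D.**

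The algorithm keeps a *credit* in $[0,1]$ for each list, initially zero.

**Typical Iteration**

**Step 1 (Settle):** Find a settled flow $x$. If it is feasible, terminate.

**Step 2 (Distribute credit):** For all nodes $i$ simultaneously, increase the credit of the out-list at rate $g_i^+(x)$ and the credit of the in-list at rate $g_i^-(x)$, until some credit equals 1.

**Step 3 (Read):** Choose one list with credit 1, read its next entry, and reset its credit to zero.

**Proposition 2:** The algorithm terminates with an optimal flow after at most $2K$ reads.

**Proof:** Let $p$ attain the minimum in (1). By (2), only open lists receive credit, so the total credit that a list ever receives is at most its length. The required lists thus receive at most $K$ in all. By (3), they receive at least half of the credit issued in each Step 2. Hence at most $2K$ is issued, and each read uses one unit. The final flow is settled and feasible, and is therefore optimal. **Q.E.D.**

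We will also use the following consequence of (2) and (3):

(*) If, for some optimal $p$, all required lists of known nodes are closed, then every settled flow is feasible.

### Settling by Two-Sided Auction Iterations

Suppose that the data are integer, and let $\epsilon=1/(4N)$; any upper bound on the number of nodes can serve as $N$. Step 1 can then be performed by the method of [Ber95], with prices and flows carried from one read to the next. Loops are ignored here.

We start with $x=0$ and $p=0$. We maintain $\epsilon$-CS, that is, $p_i\le w+p_j+\epsilon$ for each known residual arc from $i$ to $j$ of cost $w$. The arc is *admissible* if equality holds. We also maintain

$$p_i\le\tfrac14\ \text{ if the out-list of } i \text{ is open},\qquad p_i\ge-\tfrac14\ \text{ if the in-list of } i \text{ is open}. \tag{4}$$

A node is *forward blocked* if its out-list is open and $p_i=\frac14$. It is *reverse blocked* if its in-list is open and $p_i=-\frac14$.

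A forward search maintains a path $P$ of admissible arcs. Initially $P$ is a single node $s$ that has positive surplus and is not forward blocked. Let $i$ be the last node of $P$. Let $\hat p_i$ be the minimum of $w+p_j+\epsilon$ over the known residual arcs leaving $i$, together with $\frac14$ if the out-list of $i$ is open. If there are no such terms, let $\hat p_i=p_i+\epsilon$. The search repeats the following operations.

- *Contraction.* If $p_i<\hat p_i$, set $p_i=\hat p_i$, and delete $i$ from $P$ unless $i=s$. If $s$ has become forward blocked, end the search.
- *Extension.* Otherwise, extend $P$ along an admissible arc to a node $j$. If $g_j<0$ or $j$ is forward blocked, augment along $P$ and end the search. The amount is the minimum of $g_s$, the residual capacities of $P$, and, when $g_j<0$, the number $-g_j$.

A reverse search is the mirror image. It starts at a node with negative surplus, follows admissible arcs backward, and lowers prices. In Step 1 we perform forward searches until all nodes with positive surplus are forward blocked. We then perform reverse searches until all nodes with negative surplus are reverse blocked.

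**Proposition 3:** For integer data, this procedure terminates with a settled flow.

**Proof:** The searches preserve $\epsilon$-CS, (4), and the integrality of $x$, and they keep all prices multiples of $\epsilon$. By (4), a newly known arc has $p_i-p_j\le\frac12<a_{ij}$, so it satisfies $\epsilon$-CS and is not admissible.

As in [Ber95], the admissible arcs never form a cycle. A price rise leaves no admissible arc entering its node, a price drop leaves none leaving it, and an augmentation creates none. Thus $P$ is simple.

Consider a forward search. By feasibility, there is a residual path from $s$ to a node with negative surplus. Cut this path at its first node $t$ that has negative surplus or an open out-list. The arcs before $t$ are known, and $p_t$ is either constant during the search or at most $\frac14$. By $\epsilon$-CS, $p_s$ is bounded above, and hence so is the price of any node while it lies on $P$. Each contraction raises a price by at least $\epsilon$, so the search ends.

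Each forward search reduces by at least 1 the total positive surplus of the nodes that are not forward blocked. There are thus finitely many forward searches, and likewise finitely many reverse searches. The latter create no positive surplus and change no price of a node with positive surplus. Hence both blocking conditions hold at the end.

Now add to the known network a node 0 with price 0. Add an arc $(i,0)$ for each open out-list and an arc $(0,i)$ for each open in-list, each with cost $\frac14$ and infinite capacity. A partial flow becomes a feasible flow of this *auxiliary network* when $g_i^+$ and $g_i^-$ are placed on the added arcs. Our final pair satisfies exact CS on these arcs.

A residual cycle has cost $w+w_0$, where the integer $w$ comes from the original arcs and $w_0\in\{0,\pm\frac12\}$ comes from the added arcs. Since $w+w_0\ge-N\epsilon=-\frac14$, we have $w\ge0$, and $w=0$ implies $w_0\ge0$. Decomposing the difference between any other partial flow and $x$ into such cycles shows that $x$ is settled. **Q.E.D.**

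The last argument also shows that, for integer data, every optimal flow of the auxiliary network gives a settled flow. So Step 1 may instead use any polynomial minimum cost flow algorithm.

## 3. LOWER BOUNDS

We first record a fact about prices with prescribed signs.

**Proposition 4:** Let $I$ and $J$ be sets of nodes. Suppose that a flow vector $x$ has no residual cycle of negative cost, and no residual path of negative cost from $J$ to $I$. Then $x$ satisfies CS with some $p$ such that $p\le0$ on $I$ and $p\ge0$ on $J$.

**Proof:** Add to the residual graph a node 0, with zero cost arcs from $I$ to 0 and from 0 to $J$. There is still no negative cycle, so there are prices with $p_i-p_j\le w$ for each arc $(i,j)$ of cost $w$. Shift them so that $p_0=0$. **Q.E.D.**

**Proposition 5:** Let $0\le\beta<\frac12$. Consider an algorithm that, on every feasible problem with positive costs, outputs the optimal cost with probability at least $1-\beta$. For every such problem:

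(a) The expected number of reads is at least $(1-2\beta)K$.

(b) If the algorithm knows all nodes and degrees, and may read any entry of any list, the expected number of reads is at least $(1-2\beta)K/2$.

(c) Some correct deterministic algorithm solves this problem with $K$ reads.

**Proof:** Fix an optimal flow $x^*$. Call a pair $(u,v)$ *critical* if $x^*$ has a residual path of negative cost from $v$ to $u$. For such a pair, a new arc $(u,v)$ with capacity 1 and sufficiently small positive cost lowers the optimal cost. We call this arc a *shortcut*.

Suppose that the algorithm is run with the same random choices on two problems whose optimal costs differ. With probability at least $1-2\beta$ both answers are right, and then it must have read an entry at which the problems differ. We use this to obtain nonnegative numbers $\pi_i^+,\pi_i^-$ with

$$\pi_u^++\pi_v^-\ge1-2\beta\qquad\text{for all critical pairs }(u,v). \tag{5}$$

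For an empty list we take the number to be 1. Let $S=\sum_i(d_i^+\pi_i^++d_i^-\pi_i^-)$.

For (a), let $\pi_i^+$ and $\pi_i^-$ be the probabilities that the out-list and the in-list of $i$ are read to the end. Appending a shortcut to the out-list of $u$ and the in-list of $v$ proves (5). The expected number of reads is at least $S$.

For (b), let $\pi_i^+$ and $\pi_i^-$ be the least probability of becoming known among the arcs of the respective list. The expected number of reads is at least $S/2$. Given a critical pair, let $e=(u,u')$ and $f=(v',v)$ attain the two minima. There are three cases.

- If $e$ or $f$ carries flow in $x^*$, halve its cost.
- Otherwise, if $e=f$, replace this arc by a shortcut.
- Otherwise, replace $e$ and $f$ by a shortcut $(u,v)$ and an arc $(v',u')$, using the same four list positions.

In the last two cases, the negative path from $v$ to $u$ uses neither $e$ nor $f$, because it is simple and these arcs carry no flow. In all cases $x^*$ remains feasible, the degrees are unchanged, and the optimal cost decreases. This proves (5).

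Now choose $\tau$ uniformly in $(0,1-2\beta)$, and let

$$I=\{u\mid\pi_u^+<\tau\},\qquad J=\{v\mid\pi_v^-<1-2\beta-\tau\}.$$

By (5), no pair in $I\times J$ is critical. Proposition 4, applied to $x^*$, gives

$$K\le\sum_{u\notin I}d_u^++\sum_{v\notin J}d_v^-.$$

Taking expectations yields $K\le S/(1-2\beta)$, which proves (a) and (b).

For (c), build into the algorithm a vector $p$ attaining (1) for the given problem. Read the required lists of known nodes until none is open, and then run the algorithm of Section 2. This is correct on all problems. On the given one it needs no further read, by (*). **Q.E.D.**

### Two Examples

Take a source $s$ with supply 1, a sink $t$ with supply $-1$, and an arc $(s,t)$ with cost $5n$ and capacity 2. Attach a chain of $n_1$ arcs leading out of $s$, and a separate chain of $n_2$ arcs leading into $t$. The chain arcs have unit costs and capacities, and $1\le n_1,n_2\le2n$. Call this problem $E(n_1,n_2)$.

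Optimal prices satisfy $p_s-p_t=5n$, so they are either positive on the whole first chain or negative on the whole second chain. Either chain can be given zero prices. Hence $K=1+\min\{n_1,n_2\}$.

*Both sides are needed.* The disjoint union of $E(2n,1)$ and $E(1,2n)$ has $K=4$. The one-sided method of [Ber95], started from zero prices with $\epsilon\le\frac12$, keeps the sink prices at zero. By $\epsilon$-CS it must raise the prices along an entire chain of length $2n$. The reverse one-sided method must do the corresponding work in the other component. The advantage of two sides over the better single side is therefore unbounded.

*The factor 2 is needed.* Run a correct deterministic algorithm on $E(2n,2n)$. It makes at least $2n+1$ reads, so at some moment it knows $n$ chain arcs. One chain then has $b\le n/2$ known arcs. Up to that moment, the run is unchanged if this chain is shortened to $b+1$ arcs. On the shortened problem the algorithm makes at least $n$ reads, while $K\le n/2+2$.

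## 4. VARIATIONS AND EFFICIENT IMPLEMENTATION

The algorithm of Section 2 reoptimizes after every read. We now allow some extra reads in exchange for an almost-linear running time. Arithmetic operations are counted at unit cost.

**Proposition 6:** Fix $\gamma\in(0,1]$. A feasible problem with positive costs, whose data are integers of magnitude at most a given $B$, can be solved deterministically in $O(K^{1+\gamma}+B^\gamma)$ time.

An arc with positive optimal flow has $p_i>p_j$, so it belongs to a required list. Thus an optimal flow uses at most $K$ arcs, its cost is at most $KB^2$, and at most $2K$ nodes have nonzero supply. We assume that some supply is nonzero.

### Scaling a Surplus Tolerance

For $\rho>0$, let $(T_\rho)$ be the problem of minimizing $a'x$ over flow vectors with

$$-\rho d_i^-\le g_i(x)\le\rho d_i^+\qquad\text{for all }i.$$

Let $(R_\rho)$ be the following modification. The flow must vanish on unknown arcs, the upper bound on $g_i$ applies only if the out-list of $i$ is closed, and the lower bound applies only if its in-list is closed. Denote the optimal values by $t(\rho)$ and $r(\rho)$.

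Setting flows on unknown arcs to zero shows that $r(\rho)\le t(\rho)$, and that $r(\rho)$ does not decrease as more entries are read. We say that $\rho$ is *resolved* when $r(\rho)=t(\rho)$. Every $\rho\ge B$ is resolved from the start, because $x=0$ is then optimal for both problems.

If $\rho$ is resolved, each optimal solution $y$ of $(T_\rho)$ vanishes on unknown arcs, since their costs are positive. So $y$ is also optimal for $(R_\rho)$. Consequently:

(**) $y$ has no negative residual cycle, and no negative residual path of known arcs from a node with an open in-list to a node with an open out-list.

**Proposition 7:**

(a) Problem $(T_\rho)$ has an optimal solution $y$ with $\|g(y)\|\le2\rho K$.

(b) If $2\rho$ is resolved, $(R_\rho)$ has a feasible solution $z$ with $a'z\le t(\rho)$ and $\|g(z)\|\le8\rho K$.

(c) If $\rho$ is resolved and $2\rho K\le1$, every settled flow is feasible.

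**Proof:** (a) Choose an optimal $y$ with minimum $\|g\|$. A small push from positive to negative surplus preserves the constraints and reduces $\|g\|$. Hence $y$ satisfies the hypothesis of Proposition 1. For $p$ attaining (1), the left side of (3) is at most $\rho K$.

(b) Take $y$ for $2\rho$ and $\tilde y$ for $\rho$ as in (a), and decompose $\tilde y-y$. The paths carry a total of $\frac12\|g(y)-g(\tilde y)\|\le3\rho K$. Discard the cycles. From each path that contains an unknown arc, discard the segment from its first unknown arc through its last. Let $z$ be $y$ plus what remains.

A discarded segment consists of unknown forward arcs, joined by known paths of the kind described in (**). Everything discarded thus has nonnegative cost, and $a'z\le a'\tilde y$.

The vector $g(z)$ is obtained from $g(\tilde y)$ by adding at most $3\rho K$ at nodes with open out-lists, and subtracting as much at nodes with open in-lists. So $z$ is feasible for $(R_\rho)$, and $\|g(z)\|\le8\rho K$.

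(c) Take $y$ as in (a). By (**) and Proposition 4, there is a $p$ satisfying CS with $y$ on the known arcs, with $p_i\le0$ at open out-lists and $p_i\ge0$ at open in-lists. These signs imply CS on the unknown arcs too.

Among flow vectors satisfying CS with $p$, the minimum of $\sum_i g_i^+$ is an integer, since it is determined by a max-flow problem with integer data. The vector $y$ shows that it is at most $\frac12$, so it is zero. Hence $p$ is optimal, and (*) applies. **Q.E.D.**

It remains to resolve $\rho$ quickly, given that $2\rho$ is resolved.

### Gates and Tolls

Let $M$ be a power of 2 that is at least $K$, at least $B^{\gamma/2}$, and at least a sufficiently large constant depending on $\gamma$. We explain later how to find it. Put

$$m=M(\log_2M)^3,\qquad \Lambda=2M^2B^2,\qquad \kappa_0=MB\Lambda.$$

We perform one *stage* for each power of 2 with $B>\rho\ge1/(2M)$, in decreasing order. A stage uses a network $H$ formed from the known nodes and arcs by adding a node 0 and the following arcs.

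- For each entry already read in the out-list of $i$, there is a *gate* $(i,0)$ with capacity $\rho$ and cost zero.
- If this list is open, there is one further *active* gate $(i,0)$, with capacity $\rho$ and cost $\kappa\le\kappa_0$. We call $\kappa$ the *toll*.
- In-lists have gates $(0,i)$ in the same way.
- Each node with $s_i>0$ has an artificial arc $(i,0)$, and each node with $s_i<0$ has an artificial arc $(0,i)$. These have capacity $|s_i|$ and cost $\Lambda$.

Flow must be conserved at all nodes of $H$, with the given supplies. A read removes the toll from one gate and adds at most four arcs. We will verify that $H$ never has more than $m$ nodes or arcs.

The optimal cost $v(H)$ always satisfies

$$v(H)\ge t(\rho). \tag{6}$$

To see this, take an optimal flow whose entries are multiples of $1/(2M)$. If it uses an artificial arc, it costs at least $MB^2\ge t(\rho)$. If it does not, it gives a feasible solution of $(T_\rho)$, because no list has more gates than entries.

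A stage consists of *phases* with tolls $\kappa_0,\kappa_0/2,\ldots$, ending with the first toll below $1/(18mMB)$. We will read an entry only when its gate carries at least $\rho/4$. Each read then lowers the cost by a definite amount, and this limits the number of reads.

We need two published results. First, a minimum cost flow problem with at most $m$ nodes and arcs, and polynomially bounded integer data, can be solved deterministically in $m^{1+o(1)}$ time [BCK23]. This applies to $H$ after scaling. The second is the minimum ratio cycle solver of [CKL24], which we use in the following form.

**Cycle solver [CKL24].** Consider a graph with at most $m$ nodes and at most $m$ arcs in total. Each arc has a length $\ell_e>0$ and a gradient $q_e$, with $\ell_e$, $1/\ell_e$, and $|q_e|$ polynomially bounded in $m$. For some $\alpha=m^{-o(1)}\le1$ and given parameters $\Gamma,\theta>0$, a deterministic data structure maintains a flow $f$ under the following operations:

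1. Insert an arc with zero flow.
2. Update the length and gradient of an arc that has just been reported.
3. Take a *step*. This either certifies that
$$q'\Delta\ge-\tfrac12\sum_e\ell_e|\Delta_e|\qquad\text{for all circulations }\Delta, \tag{7}$$
or adds to $f$ a circulation with $q'\Delta=-\Gamma$ and $\sum_e\ell_e|\Delta_e|\le2\Gamma/\alpha$. In the latter case it reports some arcs and their flows. The flow of every other arc is within $\theta/\ell_e$ of its last reported or initial value.

A sequence of $k$ steps produces $O(k\Gamma/(\alpha\theta))$ reports. Initialization takes $m^{1+o(1)}$ time, and each operation or report takes $m^{o(1)}$ amortized time.

**Proposition 8:** Suppose that $v(H)\le t(\rho)+34\kappa\rho M$ at the start of a phase. As long as $H$ has at most $m$ nodes and arcs, the phase can be carried out with at most $144M$ reads and in $m^{1+o(1)}$ time, so that at its end

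$$v(H)\le a'z+2\kappa\|g(z)\|+\kappa\rho M\qquad\text{for all } z \text{ feasible for }(R_\rho). \tag{8}$$

**Proof:** Put

$$\delta=\frac{\kappa\rho}{m^4\kappa_0},\qquad L=9+\Big\lceil2\ln\frac{2B}{\delta}\Big\rceil,\qquad\mu=\frac{\kappa\rho M}{mL}.$$

Then $L=O(\log M)$, and in particular $L\le m$. We widen all flow ranges by $\delta$, so that an arc of $H$ with capacity $c_e$ has the two *slacks* $f_e+\delta$ and $c_e+\delta-f_e$.

Let $C(f)$ be the cost of $f$ in $H$. This network has optimal prices whose reduced costs are at most $m\kappa_0$ in magnitude; they can be obtained from shortest path distances in an optimal residual graph. Hence any $f$ that conserves flow and has positive slacks satisfies

$$C(f)\ge v(H)-\delta m^2\kappa_0\ge v(H)-\mu. \tag{9}$$

Define the potential

$$\Phi=\frac{C(f)-t(\rho)}{\mu}+\sum_{\text{slacks }\sigma}\Big(\ln\frac{2B}{\sigma}+\frac\delta\sigma\Big).$$

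Each term of the sum is nonnegative, so $\Phi\ge-1$ by (6) and (9). The derivative of a term is $-h(\sigma)$, where $h(\sigma)=1/\sigma+\delta/\sigma^2$.

*The phase.* Start from an optimal flow of $H$. Run the cycle solver with $\theta=\alpha/100$ and $\Gamma=\alpha\theta/2$, until it certifies (7). For each arc, let $q_e$ be $\partial\Phi/\partial f_e$, and let $\ell_e$ be the sum of $h$ over its two slacks. Both are evaluated at the last reported or initial flow.

Whenever the initial or a reported flow of an active gate is at least $\rho/4$, read the corresponding entry and remove the toll before setting the gradient of the gate. Insert the new arcs with zero flow.

*Progress of a step.* A step has $\sum_e\ell_e|\Delta_e|\le\theta$. Let $\bar\sigma$ be the value of a slack at its last evaluation. Since $\ell_e\ge1/\bar\sigma$, the slack stays within a factor $1\pm2\theta$ of $\bar\sigma$ throughout the step. It therefore stays positive, and $h(\sigma)$ stays within a factor $1\pm5\theta$ of $h(\bar\sigma)$. The true partial derivative thus differs from $q_e$ by at most $5\theta\ell_e$, and $\Phi$ decreases by at least $\Gamma-5\theta^2=0.9\Gamma$.

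*Numbers of reads and steps.* The first term of $\Phi$ is initially at most $34mL$. Each arc contributes at most $L$ to the sum, at the start or upon insertion, because both its slacks are then at least $\delta$. The decreases of $\Phi$ therefore total at most $36mL$.

Removing a toll decreases $\Phi$ by at least $\kappa\rho/(4\mu)=mL/(4M)$. So there are at most $144M$ reads, and at most $40mL/\Gamma=m^{1+o(1)}$ successful steps. We also have $\delta/\sigma\le36mL$ for every slack at all times. Since $B\le M^{2/\gamma}$, the lengths, their reciprocals, and the gradients are polynomially bounded. The time bound follows.

*The final inequality.* Let $z$ be feasible for $(R_\rho)$. Extend it to a flow $\tilde z$ on $H$ by routing each surplus or deficit through the gates of the corresponding list. Use the free gates if the list is closed, and the active gate if it is open. Then $C(\tilde z)\le a'z+\kappa\|g(z)\|$, and $\tilde z$ respects all bounds except possibly the capacities of active gates.

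Apply (7) to $\Delta=\tilde z-f$. Writing $\Delta\sigma$ for the change of a slack, we obtain

$$\frac{C(\tilde z)-C(f)}\mu\ \ge\ \sum_\sigma h(\bar\sigma)\Big(\Delta\sigma-\tfrac12|\Delta\sigma|\Big)\ \ge\ -2\sum_\sigma h(\sigma)(\Delta\sigma)^-.$$

If a slack decreases to a value of at least $\delta$, then $\sigma>\delta$, and $h(\sigma)(\Delta\sigma)^-\le\sigma h(\sigma)\le2$. This covers every decreasing slack except the upper slacks of active gates.

An active gate $e$ had flow below $\rho/4$ at its last evaluation, so $f_e\le\rho/2$. Its upper slack thus has $h(\sigma)\le4/\rho$ and $(\Delta\sigma)^-\le\tilde z_e+\delta$, and contributes at most $4\tilde z_e/\rho+2$ to the last sum. There are at most $2m$ slacks, so with (9),

$$v(H)\le a'z+\kappa\|g(z)\|+9\mu m+\frac{8\mu}{\rho}\|g(z)\|.$$

Since $9\mu m\le\kappa\rho M$ and $8\mu\le\kappa\rho$, this gives (8). **Q.E.D.**

**Proof of Proposition 6:** Consider a stage, and assume that $2\rho$ is resolved. Sending all supplies through the artificial arcs shows that $v(H)\le2MB\Lambda=2\kappa_0$. As $\rho M\ge\frac12$, the hypothesis of Proposition 8 holds for the first phase.

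At the end of any phase, (8) and Proposition 7(b) give

$$v(H)\le t(\rho)+17\kappa\rho M.$$

Halving the toll does not increase $v(H)$, so the hypothesis holds for the next phase.

After the last phase, apply (8) to an optimal solution $z$ of $(R_\rho)$. We have $\|g(z)\|\le2MB+2mB\le4mB$, so by (6),

$$t(\rho)\le v(H)\le r(\rho)+9\kappa mB<r(\rho)+\frac1{2M}.$$

By network flow integrality, $t(\rho)$ and $r(\rho)$ are multiples of $1/(2M)$. Hence $\rho$ is resolved.

There are $O(\log M)$ stages with $O(\log M)$ phases each, and thus $O(M\log^2M)$ reads. The network $H$ starts with at most $6M$ arcs and gains at most four per read. For large $M$, it follows by induction over the reads that $H$ stays below $m$ nodes and arcs. After the stage with $\rho=1/(2M)$, we compute a settled flow from the auxiliary network of Section 2. By Proposition 7(c) this flow is feasible, and so it is optimal. The total time is $M^{1+o(1)}$.

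Since $K$ is not known, we try successive powers of 2 for $M$, beginning with the smallest that meets the other two requirements. We abandon a trial if it exceeds one of the above bounds on sizes, magnitudes, reads, or steps, or if its settled flow is infeasible. Any flow that is returned is optimal, and a trial with $M\ge K$ succeeds. The overall time is $\max\{K,B^{\gamma/2}\}^{1+o(1)}=O(K^{1+\gamma}+B^\gamma)$. **Q.E.D.**

### Reoptimization

Suppose that the data are integer but the costs have arbitrary signs. Suppose also that we have an integer pair $(x^0,p^0)$ satisfying CS, together with a list of its nonzero surpluses. For example, the pair may have been optimal before some supplies changed.

The residual arcs have nonnegative reduced costs, but many of these may be zero. Following [Ber95], add $\epsilon=1/(N+1)$ to each of them. Give any positive cost to arc directions with zero residual capacity. The problem of routing the surpluses of $x^0$ now has positive costs, and its lists can be generated as they are read.

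Solving it minimizes $a'x+\epsilon\sum|x_{ij}-x^0_{ij}|$ over feasible flows. Around a simple cycle, the second term changes by less than 1 per unit of flow. The result is therefore an optimal flow that is nearest to $x^0$ in the $\ell_1$ norm. Propositions 2 and 6 apply, with $K$ and $B$ referring to the perturbed residual problem scaled to integers. Here $K$ is the size of the sparsest price *correction* that solves that problem.
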